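# Exponential families under local differential privacy and Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density from $n$ locally $\alpha$-private observations, with $\alpha\le 1$ and $N=n\alpha^2\ge1$. The model is any subset of an exponential family with dimension at most $D$ and Kullback-Leibler diameter at most $R$, where $R\ge1$. Nothing else is assumed on the sample space, the sufficient statistic or the Fisher information. We build a sequentially interactive estimator whose squared Hellinger risk is, for every density and up to a universal constant, at most its Kullback-Leibler divergence from the model plus $D\sqrt{\log(2RN)/N}$. For $D\ge2$, the largest minimax risk of such a model is of exact order $\min\{1,D\sqrt{\log(2+RN/D^2)/N}\}$, for both the $\mathbb L^1$ and the squared Hellinger losses. In contrast with raw data, the bias cannot in general be measured by the Hellinger distance. Without interaction, the sample size must grow polynomially with $R$, already for bivariate Gaussian distributions.

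## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with unknown density $f$ with respect to a $\sigma$-finite measure $\mu$ on a measurable space $\mathcal X$. Each $X_i$ belongs to a different individual, and the statistician only sees the transcript $Z$ of their randomised messages. We call the mechanism *locally $\alpha$-private* if the distribution of $Z$ given $(x_1,\dots,x_n)$ has, with respect to some measure, a density
$$\prod_{i=1}^n q_i(z,x_i),\qquad\text{where } 0<q_i(z,x)\le e^\alpha q_i(z,x')\text{ for all } i,z,x,x'. \tag{1}$$
This covers non-interactive mechanisms, where the individuals act independently given a public random seed, and sequentially interactive ones, where they speak once and in turn. It also covers fully interactive mechanisms, where they may speak several times; see [DR19, BCÖ20]. Throughout, $\alpha\in(0,1]$ and $N=n\alpha^2$.

We use the losses $d_1(f,g)=\int|f-g|\,d\mu$ and $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2d\mu$. The minimax risk of a model $\mathcal M$ for a loss $\mathcal L$ is
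$$\mathcal R(\mathcal M,\mathcal L)=\inf\sup_{f\in\mathcal M}\mathbb E\,\mathcal L(f,\hat f),$$
where the infimum runs over all mechanisms satisfying (1) and all non-negative estimators based on $Z$.

Sart [Sar23] proved a Hellinger oracle inequality for private histograms on $[0,1]$. Up to logarithms, a partition into $D$ cells costs at most $D/\sqrt N$, instead of $D/n$ with raw data. He observed that privacy thus acts as a reduction of the sample size to $\sqrt N$. With raw data, the bound $D/n$ extends, again up to logarithms, to very general $D$-dimensional models [BBS17, BB18]. We ask how far its private counterpart extends. Some structure is needed, since the $2^D$ parity distributions require exponentially many private observations [KLNRS11].

We answer the question for exponential families. The natural approach, which is to add noise to the sufficient statistic, meets two obstacles. The statistic may be unbounded, and truncating it creates a bias. Moreover, the Fisher information may vary by many orders of magnitude over the model, so that no fixed noise suits all parameters.

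Several related results are available. Asymptotically optimal private estimators in parametric models are studied in [DRu24, Ste24], and lower bounds based on the Fisher information in [BCÖ20]. For univariate Gaussian distributions, the sample size need only grow polylogarithmically with the range of the parameters [GRS19, JKMW19]. The same holds for univariate densities that are close to piecewise polynomials [AAS26]. The general methods we know of are more costly. Convex optimisation by statistical queries [FGV17] has a polynomial cost in the range of the log-likelihood. Hypothesis selection [GKK+20] on a net has an exponential cost in $D$. The bounds of [CR25] apply to general models, but involve a decision-estimation coefficient that has to be evaluated for each of them. We know of no earlier bound that is valid for all exponential families, has the optimal power of $D$, and is logarithmic in the size of the model.

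We prove such a bound. If $\mathcal M$ has dimension at most $D$ and Kullback-Leibler diameter at most $R$, with $R,N\ge1$, a sequentially interactive estimator satisfies, for every density $f$,
$$\mathbb E\,h^2(f,\hat f)\le C\left\{\inf_{p\in\mathcal M}\mathrm{KL}(f,p)+D\sqrt{\frac{\log(2RN)}{N}}\right\}.$$
We then determine, up to universal constants, the largest minimax risk of such models when $D\ge2$. In particular, the logarithm cannot be removed. For the loss $d_1$, the factor $D$ is asymptotically necessary in *every* minimal exponential family whose parameter set has an interior point.

Two features of the inequality distinguish it from that of [Sar23]: it uses interaction, and its bias is a Kullback-Leibler divergence. We show that both are unavoidable. In particular, the oracle inequality of $\rho$-estimators [BBS17, BB18] has no private analogue for exponential families, even with a remainder polynomial in $D$ and $R$.

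We write $\mathrm{KL}(f,p)=\int f\log(f/p)\,d\mu$ and $\mathrm{KL}(f,\mathcal M)=\inf_{p\in\mathcal M}\mathrm{KL}(f,p)$, and define $h(f,\mathcal M)$ likewise. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality. The letters $c,C$ denote positive universal constants whose values may vary. Section 2 describes the procedure and its risk bound, Section 3 deals with minimax rates, and Section 4 contains the proofs.

## 2. Privacy mechanism and estimation procedure

### 2.1. Models

For $D\ge1$ and $R\ge1$, let $\mathfrak M(D,R)$ be the class of all non-empty sets $\mathcal M$ of positive densities, on any space $(\mathcal X,\mu)$, such that:

- the functions $\log p$, $p\in\mathcal M$, lie in an affine space of dimension at most $D$;
- $\mathrm{KL}(p,p')\le R$ for all $p,p'\in\mathcal M$.

A subset of an exponential family with $k$ sufficient statistics satisfies the first condition with $D=k+1$. It need not be convex, so curved families are allowed.

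To define the procedure, we may suppose that the dimension is exactly $D$. Fix $p_0\in\mathcal M$ and write $\log (p/p_0)=\langle\theta(p),T\rangle$, where $T:\mathcal X\to\mathbb R^D$ has linearly independent coordinates modulo null sets. Let $\Theta$ be the closed convex hull of the points $\theta(p)$, and let $\Phi(x,t)=p_0(x)e^t$. By Lemma 1 below, we are then in the following setting.

**(A)** The set $\Theta\subset\mathbb R^D$ is compact and convex with non-empty interior. The maps $T$ and $\Phi:\mathcal X\times\mathbb R\to[0,\infty)$ are measurable, and $\Phi(x,\cdot)$ is non-decreasing. The functions $f_\theta(x)=\Phi(x,\langle\theta,T(x)\rangle)$ satisfy $\int f_\theta\,d\mu\le1$ for all $\theta\in\Theta$.

The procedure only uses (A). We set
$$\Delta(x)=\max_{\theta,\theta'\in\Theta}\langle\theta-\theta',T(x)\rangle.$$

### 2.2. Privacy mechanism

We use the spherical mechanism of [DJW18]. Let $\tau=\tanh(\alpha/2)\ge\alpha/3$. An individual who holds a vector $u\in\mathbb R^D$ with $|u|\le1$ releases a point $Y$ of the unit sphere, with density
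$$y\longmapsto1+\tau|u|\,\mathrm{sign}\langle y,u\rangle \tag{2}$$
with respect to the uniform distribution. If $U$ is uniform on the sphere, then
$$\mathbb E\,Y=\tau c_D\,u,\qquad\text{where } c_D=\mathbb E|U_1|\ge(3D)^{-1/2}. \tag{3}$$
The inequality follows from Hölder's inequality, $\mathbb EU_1^2=1/D$ and $\mathbb EU_1^4\le3/D^2$.

### 2.3. Estimation procedure

The procedure depends on a measurable function $b:\mathcal X\to(0,\infty)$ and on $\delta\in(0,1/2]$. We set
$$\eta=\frac{\tau}{16}\min\left\{\sqrt{\frac{\log(1/\delta)}n},\frac1{\sqrt D}\right\}.$$
We define probability measures $\pi_i$ on $\Theta$ by induction, starting from the uniform distribution $\pi_1$. Let $\theta_i$ and $\Sigma_i$ be the mean and covariance matrix of $\pi_i$, and
$$\sigma_i(x)=|\Sigma_i^{1/2}T(x)|,\qquad w_i(x)=\frac1{\max\{\sigma_i(x),b(x)\}},\qquad u_i(x)=w_i(x)\Sigma_i^{1/2}T(x).$$
Individual $i$ applies (2) to $u_i(X_i)$ and releases $Y_i$. The statistician forms the criterion
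$$\gamma_i(\theta)=\int w_i(x)\int_{\langle\theta_i,T(x)\rangle}^{\langle\theta,T(x)\rangle}\Phi(x,t)\,dt\,d\mu(x)-\frac{\langle Y_i,\Sigma_i^{-1/2}(\theta-\theta_i)\rangle}{\tau c_D} \tag{4}$$
and takes $\pi_{i+1}$ proportional to $e^{-\eta\gamma_i}\pi_i$. The output is
$$\bar f=\frac1n\sum_{i=1}^nf_{\theta_i}.$$
We show in Section 4.1:

**Proposition 1.** *Under (A), the measures $\pi_i$ are well defined and log-concave, and each $\Sigma_i^{-1}$ is bounded by a non-random quantity. The mechanism is sequentially interactive and satisfies (1).*

For an exponential family, the conditional mean of $\gamma_i(\theta)$ is, up to an additive constant,
$$\int w_i\,\{f\log(f/f_\theta)-f+f_\theta\}\,d\mu.$$
The integrand is non-negative and vanishes where $f_\theta=f$. The weight $w_i$ therefore bounds the released vector without moving the target when $f\in\mathcal M$. It may be very small at some points $x$. However, a log-concave $\pi_i$ spreads $\langle\theta,T(x)\rangle$ over a distance of order $\sigma_i(x)$ on *both* sides of its mean. On one of the two sides the divergence increases by a multiple of $\sigma_i|f_{\theta_i}-f|$, which cancels the weight. This is the key step of the proof.

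Exponential weighting on a convex set is classical [Cov91, BE15], and so is averaging the iterates [Cat04]. The unweighted criterion is the matching loss of [AHW95]. Normalising the features after a linear map appears in [For02] and, for private regression, in [CLRS25].

### 2.4. A non-asymptotic risk bound

For $N\ge1$ and $\lambda\in[N^{-1/2},1]$, we run the procedure with
$$\rho=\frac1{2RN},\qquad b=\max\{\lambda,\rho\Delta\},\qquad\delta=\rho^2,$$
and set $\hat f_\lambda=\bar f\,\mathbf 1_{\{\rho\Delta\le\lambda\}}$. We show in Section 4.2:

**Theorem 2.** *Let $\mathcal M\in\mathfrak M(D,R)$, $N\ge1$ and $\upsilon=D\sqrt{\log(2RN)/N}$. For every density $f$,*
$$\mathbb E\,h^2(f,\hat f_1)\le C\{\mathrm{KL}(f,\mathcal M)+\upsilon\}. \tag{5}$$
*Moreover, for all $\lambda\in[N^{-1/2},1]$,*
$$\mathbb E\,d_1(f,\hat f_\lambda)\le C\{\lambda+\lambda^{-1}\mathrm{KL}(f,\mathcal M)+\upsilon\}. \tag{6}$$

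There is no assumption on $f$, and the procedure only depends on the model, $n$, $\alpha$ and $\lambda$. With raw data, a $\rho$-estimator has risk at most $C\{h^2(f,\mathcal M)+D\log(en)/n\}$ [BBS17, BB18]. Up to logarithms, the estimation term in (5) is obtained by replacing $n$ with $\sqrt N$, as for histograms. Our procedure uses $n$ rounds and integrals over $\mathcal X$ and $\Theta$. We make no claim about its computational cost.

The model can also be chosen from the data. We show in Section 4.3:

**Corollary 3.** *Let $N\ge1$ and let $\mathcal M_j\in\mathfrak M(D_j,R_j)$, $1\le j\le J$, be models on the same space $(\mathcal X,\mu)$. There is a sequentially interactive estimator such that, for every density $f$,*
$$\mathbb E\,h^2(f,\hat f)\le C\min_{j\le J}\left\{\mathrm{KL}(f,\mathcal M_j)+D_j\sqrt{\frac{J\log(2R_jN)}N}\right\}+\frac{CJ^2}{\sqrt N}.$$

A list whose length is polylogarithmic in $N$, such as a geometric grid of values of $D$ and $\log R$, thus costs only logarithmic factors.

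## 3. Minimax rates

### 3.1. Minimax rates over exponential families

We set
$$\upsilon_0=\min\left\{1,\ D\sqrt{\frac{\log(2+RN/D^2)}N}\right\}$$
and show in Section 4.4:

**Theorem 4.** *For all $D\ge2$, $R\ge1$, $n\ge1$ and $\alpha\in(0,1]$,*
$$c\,\upsilon_0\le\sup_{\mathcal M\in\mathfrak M(D,R)}\mathcal R(\mathcal M,h^2)\le\sup_{\mathcal M\in\mathfrak M(D,R)}\mathcal R(\mathcal M,d_1)\le C\upsilon_0.$$
*The upper bound is achieved by the procedure of Section 2.3.*

The lower bound allows full interaction. Its form is similar to that obtained for sparse discrete distributions in [AKLS21]. It concerns a least favourable model, but the power of $D$ is not specific to that model. We show in Section 4.5:

**Proposition 5.** *Let $\mathcal M$ consist of the densities $\exp(\langle\theta,S\rangle-A(\theta))$, where $\theta$ ranges over a subset of $\mathbb R^k$ with non-empty interior and $1,S_1,\dots,S_k$ are linearly independent. Then*
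$$\liminf_{N\to\infty}\sqrt N\,\mathcal R(\mathcal M,d_1)\ge ck.$$

Here are two examples, with $\kappa>1$. The first consists of the Gaussian distributions on $\mathbb R^d$ whose mean has norm at most $\kappa$ and whose covariance has eigenvalues in $[1/\kappa,\kappa]$. It belongs to $\mathfrak M(3d^2,4d\kappa^3)$. The second consists of the Ising models on $\{-1,1\}^d$ whose interactions and external fields lie in $[-\kappa,\kappa]$. It belongs to $\mathfrak M(2d^2,4d^2\kappa)$. In both cases,
$$\frac{c\,d^2}{\sqrt N}\le\mathcal R(\mathcal M,d_1)\le Cd^2\sqrt{\frac{\log(2+\kappa N)}N}.$$
The upper bound holds for all $N$, and the lower bound for $N$ large enough. Neither good conditioning nor high temperature is required.

### 3.2. About the Hellinger bias

Histograms admit a private oracle inequality with a Hellinger bias [Sar23]. This is not true of all exponential families. We show in Section 4.6:

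**Proposition 6.** *For all $N\ge C$, there is a model $\mathcal M\in\mathfrak M(D,R)$ with $\max\{D,R\}\le\exp((\log N)^{4/5})$ and the following property. For every mechanism satisfying (1) and every estimator, some density $f$ satisfies*
$$h^2(f,\mathcal M)\le e^{-\sqrt{\log N}}\qquad\text{and}\qquad\mathbb E\,h^2(f,\hat f)\ge c.$$

Hence no bound of the form $a_1h^2(f,\mathcal M)+a_1(DR)^{a_2}N^{-a_3}$, with fixed $a_1,a_2,a_3>0$, holds for all models.

### 3.3. About interaction

Let $R\ge3$ and $\sigma=\sqrt{5/(2R)}$. Let $p_{s,t}$ be the density of $(\xi,s\xi+t+\sigma\xi')$, where $\xi,\xi'$ are independent standard Gaussian variables. The model $\mathcal M_R=\{p_{s,t}:s\in[0,1],\,t\in[0,2]\}$ belongs to $\mathfrak M(5,R)$. We show in Section 4.7:

**Proposition 7.** *If $N\le c\sqrt R$, every estimator based on a non-interactive mechanism satisfies $\sup_{f\in\mathcal M_R}\mathbb E\,h^2(f,\hat f)\ge c$.*

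With interaction, $N$ of order $\log R$ suffices for any fixed accuracy, by Theorem 4. Exponential gaps of this kind are known in learning theory [KLNRS11, DF19]. This one shows that the polylogarithmic dependence obtained without interaction on the line [AAS26] does not extend to the plane.

### 3.4. Other links

The exponential may be replaced by any non-decreasing link. Under (A), define
$$\omega(\rho)=\sup_{\theta\in\Theta}\int\big\{\Phi(x,\langle\theta,T(x)\rangle+\rho\Delta(x))-\Phi(x,\langle\theta,T(x)\rangle-\rho\Delta(x))\big\}\,d\mu(x).$$
We show in Section 4.8:

**Proposition 8.** *Assume (A) and let $\rho\in(0,1/2]$. Take $\delta=\rho^2$, $b=\rho\Delta$ where $\Delta>0$, and $b=1$ elsewhere. If $f=f_\theta$ for some $\theta\in\Theta$, then*
$$\mathbb E\,d_1(f,\bar f)\le C\left\{\omega(\rho)+\rho+D\sqrt{\frac{\log(1/\rho)}N}\right\}.$$

This applies, for instance, to binary regression with a known monotone link and a known design distribution. The link may be discontinuous or flat on intervals.

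## 4. Proofs

### 4.1. Proof of Proposition 1

Suppose that $\pi_i$ is log-concave and that $\Sigma_i^{-1}$ is bounded by a non-random quantity. This is true for $i=1$. We have
$$w_i\,|\langle\theta-\theta_i,T\rangle|\le|\Sigma_i^{-1/2}(\theta-\theta_i)|,$$
and $\Phi\le f_\theta+f_{\theta_i}$ in the inner integral of (4). Hence $\gamma_i$ is bounded on $\Theta$ by a non-random quantity. It is convex because $\Phi(x,\cdot)$ is non-decreasing. Therefore $\pi_{i+1}$ is log-concave, and $\pi_{i+1}\ge a\pi_i$ for some non-random $a>0$. This gives $\Sigma_{i+1}\succeq a\Sigma_i$ and completes the induction.

The map $u_i$ only depends on $Y_1,\dots,Y_{i-1}$. The density of the transcript is thus a product of factors (2), each between $1-\tau$ and $1+\tau=e^\alpha(1-\tau)$. ∎

### 4.2. Proof of Theorem 2

We first check the claim of Section 2.1.

**Lemma 1.** *The triple $(\Theta,T,\Phi)$ associated with $\mathcal M\in\mathfrak M(D,R)$ satisfies (A). Moreover, $\int p\Delta\,d\mu\le12DR$ for all $p\in\mathcal M$.*

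*Proof.* For $p,p'\in\mathcal M$, we have $p(\log(p'/p))_+\le p'$, so that $\int p|\log(p/p')|\,d\mu\le R+2$. By convexity and Fatou's lemma, for all $\theta\in\Theta$,
$$\int p\,|\langle\theta-\theta(p),T\rangle|\,d\mu\le R+2\qquad\text{and}\qquad\int f_\theta\,d\mu\le1. \tag{7}$$
The affine hull of $\Theta$ is $\mathbb R^D$, so its interior is non-empty. The map $\theta\mapsto\int p|\langle\theta,T\rangle|\,d\mu$ is therefore finite. It is a norm, and (7) shows that $\Theta$ is bounded.

Let $v_0,\dots,v_D$ be the vertices of a simplex of maximal volume in $\Theta$. The barycentric coordinates of a point of $\Theta$ are, up to sign, ratios of volumes, and hence lie in $[-1,1]$. Consequently $\Delta\le2\sum_j|\langle v_j-\theta(p),T\rangle|$, and (7) gives $\int p\Delta\,d\mu\le2(D+1)(R+2)\le12DR$. ∎

We need three classical facts on a real log-concave variable $W$ with mean $0$ and variance $1$; see [LV07, Section 5]. Its density is at most $1$, $\mathbb P(W\ge0)\ge1/e$, and $\mathbb P(|W|>t)\le e^{1-t}$ for $t\ge0$. They imply
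$$\mathbb P(W\ge1/6)\ge1/6,\qquad\mathbb Ee^{tW}\le e^{Ct^2}\quad\text{for }|t|\le1/2. \tag{8}$$
We also recall that linear images of log-concave measures are log-concave.

The next lemma is the core of the paper.

**Lemma 2.** *Assume (A). Let $f$ be the density of the data, and let $B:\mathcal X\times\mathbb R\to[0,\infty)$ be a measurable map such that*
$$B(x,t)-B(x,t')=\int_{t'}^t(\Phi(x,s)-f(x))\,ds. \tag{9}$$
*Write $B_\theta(x)=B(x,\langle\theta,T(x)\rangle)$. For $\theta^\star\in\Theta$, set $\Theta^\star=\theta^\star+\delta(\Theta-\theta^\star)$ and*
$$G(\theta)=\int\min\left\{\frac{B_\theta}b,\,|f_\theta-f|\right\}d\mu,\qquad\beta=\sup_{\theta\in\Theta^\star}\int\frac{B_\theta}b\,d\mu.$$
*Then*
$$\frac1n\sum_{i=1}^n\mathbb E\,G(\theta_i)\le72\beta+CD\sqrt{\frac{\log(1/\delta)}N}.$$

*Proof.* Since $G\le2$, we may assume that $\beta<\infty$ and $D^2\log(1/\delta)\le N$. Then $\eta=(\tau/16)\sqrt{\log(1/\delta)/n}$. We define
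$$L_i(\theta)=\int w_iB_\theta\,d\mu,\qquad\xi_i=\frac{Y_i}{\tau c_D}-\int u_if\,d\mu,\qquad\zeta_i(\theta)=\langle\xi_i,\Sigma_i^{-1/2}(\theta-\theta_i)\rangle.$$
The function $L_i$ is finite on $\Theta$, because $L_i(\theta^\star)\le\beta$ and its increments are bounded as in Section 4.1. By (3), $\xi_i$ is centred given $Y_1,\dots,Y_{i-1}$, and $|\xi_i|\le2\sqrt{3D}/\tau$.

By (4) and (9), $\gamma_i=L_i-L_i(\theta_i)-\zeta_i$. Hence
$$\pi_{i+1}=I_i^{-1}e^{-\eta(L_i-\zeta_i)}\pi_i,\qquad\text{where } I_i=\int e^{-\eta(L_i-\zeta_i)}d\pi_i.$$
We bound these normalising constants from both sides.

*Lower bound.* We have $\pi_1(\Theta^\star)=\delta^D$, and $L_i\le\beta$ on $\Theta^\star$ since $w_i\le1/b$. Let $\theta^\circ$ be the centroid of $\Theta^\star$. As the $\zeta_i$ are affine, Jensen's inequality gives
$$\prod_{i=1}^nI_i=\int e^{-\eta\sum_i(L_i-\zeta_i)}d\pi_1\ge\delta^D\exp\Big(-\eta n\beta+\eta\sum_{i=1}^n\zeta_i(\theta^\circ)\Big).$$
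Each $\zeta_i(\theta^\circ)$ is bounded, by Proposition 1, and centred. Therefore
$$\sum_{i=1}^n\mathbb E[-\log I_i]\le D\log(1/\delta)+\eta n\beta. \tag{10}$$

*Upper bound.* By the Cauchy-Schwarz inequality,
$$I_i^2\le\int e^{-2\eta L_i}d\pi_i\int e^{2\eta\zeta_i}d\pi_i.$$
Under $\pi_i$, the variable $\zeta_i$ is log-concave and centred, with standard deviation $|\xi_i|$. Since $2\eta|\xi_i|\le1/2$, (8) bounds the second factor by $\exp(C\eta^2D/\tau^2)$.

For the first factor, let $g=\min\{B_{\theta_i}/b,|f_{\theta_i}-f|\}$. Let $\epsilon(x)=1$ if $f_{\theta_i}(x)\ge f(x)$ and $\epsilon(x)=-1$ otherwise, and set
$$A_x=\{\theta\in\Theta:\ \epsilon(x)\langle\theta-\theta_i,T(x)\rangle\ge\sigma_i(x)/6\}.$$
Under $\pi_i$, the variable $\langle\theta-\theta_i,T(x)\rangle$ is centred with standard deviation $\sigma_i(x)$. Thus $\pi_i(A_x)\ge1/6$ by (8), and trivially so if $\sigma_i(x)=0$.

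By (9) and the monotonicity of $\Phi$, for $\theta\in A_x$,
$$B_\theta(x)\ge B_{\theta_i}(x)+\frac{\sigma_i(x)}6\,|f_{\theta_i}(x)-f(x)|.$$
We keep the first term if $\sigma_i(x)\le b(x)$ and the second otherwise. In both cases, $w_i(x)B_\theta(x)\ge g(x)/6$. It follows that
$$L_i(\theta)\ge L_i'(\theta):=\frac16\int g(x)\mathbf 1_{A_x}(\theta)\,d\mu(x).$$
Now $0\le L_i'\le1/3$, and $\int L_i'\,d\pi_i\ge G(\theta_i)/36$ by Fubini's theorem. Since $e^{-y}\le1-y/2$ on $[0,1]$, the first factor is at most $1-\eta G(\theta_i)/36$. We have shown that
$$-\log I_i\ge\frac{\eta\,G(\theta_i)}{72}-\frac{C\eta^2D}{\tau^2}.$$
Together with (10), this yields
$$\frac1n\sum_{i=1}^n\mathbb E\,G(\theta_i)\le72\beta+\frac{72D\log(1/\delta)}{\eta n}+\frac{C\eta D}{\tau^2}.$$
We conclude by using the value of $\eta$ and $\tau\ge\alpha/3$. ∎

To bound $\beta$, note that $|\langle\theta-\theta^\star,T\rangle|\le\delta\Delta$ on $\Theta^\star$. Therefore (9) gives
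$$B_\theta\le B_{\theta^\star}+\delta\Delta\,(f_\theta+f)\qquad\text{for all }\theta\in\Theta^\star. \tag{11}$$

*Proof of Theorem 2.* We take $B=f\log(f/\Phi)-f+\Phi$, which satisfies (9). The inequality $\log y\ge2(1-y^{-1/2})$ shows that $B\ge(\sqrt f-\sqrt\Phi)^2$. Besides, for $\lambda\in(0,1]$,
$$|f_\theta-f|\le(\sqrt f-\sqrt{f_\theta})^2+2\sqrt f\,|\sqrt f-\sqrt{f_\theta}|\le\frac2\lambda(\sqrt f-\sqrt{f_\theta})^2+\lambda f.$$
Writing $m_\theta=\min\{B_\theta/\lambda,|f_\theta-f|\}$, we deduce that
$$(\sqrt f-\sqrt{f_\theta})^2\le m_\theta\qquad\text{and}\qquad|f_\theta-f|\le2m_\theta+\lambda f. \tag{12}$$

Let $p\in\mathcal M$ and $\theta^\star=\theta(p)$. Since $\int B_{\theta^\star}d\mu=\mathrm{KL}(f,p)$ and $\delta\Delta/b\le\rho$, (11) gives $\beta\le\mathrm{KL}(f,p)/\lambda+2\rho$. On $\Omega=\{\rho\Delta\le\lambda\}$ we have $b=\lambda$. By Lemma 2,
$$\frac1n\sum_{i=1}^n\mathbb E\int_\Omega m_{\theta_i}d\mu\le C\{\lambda^{-1}\mathrm{KL}(f,p)+\upsilon\}. \tag{13}$$
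By Lemma 1 and Markov's inequality, $\int_{\Omega^c}p\,d\mu\le12DR\rho/\lambda\le6D/\sqrt N$. Hence
$$\int_{\Omega^c}f\,d\mu\le2\int_{\Omega^c}p\,d\mu+4h^2(f,p)\le\frac{12D}{\sqrt N}+2\,\mathrm{KL}(f,p). \tag{14}$$
Both losses are convex in the estimator, and $\hat f_\lambda$ is the average of the functions $f_{\theta_i}\mathbf 1_\Omega$. We bound the losses on $\Omega$ by (12) and (13), and on $\Omega^c$ by (14). Taking the infimum over $p$ gives (5) and (6). ∎

### 4.3. Proof of Corollary 3

Since $h^2\le1$ between densities, we may assume that $N\ge16J^4$. We assign $\lfloor n/(2J)\rfloor$ individuals to each model and apply (5). We normalise each estimator to obtain a density $g_j$, chosen arbitrarily if the estimator vanishes. This at most doubles its Hellinger distance to $f$.

We work conditionally on the $g_j$. With the convention $0/0=0$, set
$$\psi_{jl}=\frac{\sqrt{g_l}-\sqrt{g_j}}{\sqrt{g_l}+\sqrt{g_j}},\qquad t_{jl}=\int\psi_{jl}f\,d\mu=-t_{lj}.$$
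Proposition 3 of [BB18] states that
$$t_{jl}\le4h^2(f,g_j)-\tfrac38h^2(f,g_l).$$
The remaining individuals apply (2), in dimension $J^2$, to the vector $(\psi_{jl}(X_i)/J)_{j,l}$. By (3), averaging and rescaling gives estimators $\hat t_{jl}$ such that $E=\max_{j,l}|\hat t_{jl}-t_{jl}|$ has mean at most $CJ^2/\sqrt N$.

Let $\hat\jmath$ minimise $\max_l\hat t_{jl}$. For every $j$,
$$\tfrac38h^2(f,g_{\hat\jmath})-4h^2(f,g_j)\le t_{\hat\jmath j}\le\max_lt_{jl}+2E\le4h^2(f,g_j)+2E.$$
We set $\hat f=g_{\hat\jmath}$ and take expectations. ∎

### 4.4. Proof of Theorem 4

The middle inequality follows from $h^2\le d_1$.

**4.4.1. Upper bound.** Since $\upsilon_0$ is non-decreasing in $D$, we may suppose that the dimension is exactly $D$. We may also suppose that $\lambda=D/\sqrt N\le1/2$, since otherwise $\upsilon_0\ge c$. We take $b=\lambda$ and $\delta=\lambda^2/R$.

Let $f\in\mathcal M$ and $\theta^\star=\theta(f)$, and let $B$ be as in the proof of Theorem 2. The map $\theta\mapsto\int B_\theta\,d\mu$ is convex and lower semi-continuous. It is at most $R$ at each $\theta(p)$, hence on $\Theta$, and it vanishes at $\theta^\star$. Thus $\beta\le\delta R/\lambda=\lambda$. Lemma 2 and (12) give
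$$\mathbb E\,d_1(f,\bar f)\le C\lambda+CD\sqrt{\frac{\log(RN/D^2)}N}.$$
Since $d_1(f,\bar f)\le2$, the upper bound follows.

**4.4.2. Lower bound.** Let $M_f$ be the distribution of $Z$ when the data have density $f$. We use the following version of the contraction inequality of [DJW18], which is valid under (1).

**Lemma 3.** *For a density $f$, set $r_i(x)=q_i(Z,x)/\int q_i(Z,\cdot)f\,d\mu-1$. Then $|r_i|\le2\alpha$ and, for every density $g$,*
$$\mathrm{KL}(M_f,M_g)\le3\sum_{i=1}^n\mathbb E_f\left[\Big(\int r_i(g-f)\,d\mu\Big)^2\right]\le12N\,d_1^2(f,g).$$

*Proof.* By (1), $|r_i|\le e^\alpha-1\le2\alpha$. Let
$$V_i=\frac{\int q_i(Z,\cdot)g\,d\mu}{\int q_i(Z,\cdot)f\,d\mu}=1+\int r_i(g-f)\,d\mu\ge\frac13.$$
Then $dM_g/dM_f=\prod_iV_i$. The factor $V_i$ is the likelihood ratio obtained when $X_i$ alone has density $g$, so $\mathbb E_fV_i=1$. It remains to use $-\log v\le(v-1)^2/v-(v-1)$. ∎

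We set
$$k=\lfloor D/2\rfloor\ge D/3,\qquad\varepsilon=\upsilon_0/128,\qquad J=\big\lfloor\sqrt{R/(8\varepsilon)}\big\rfloor\ge4.$$
Let $\mathcal X$ consist of one atom and $k$ copies of $\mathbb R$, and let $\varphi$ be the standard Gaussian density. For $v\in\{1,\dots,J\}^k$, let $p_v$ give mass $1-\varepsilon$ to the atom and equal $(\varepsilon/k)\varphi(x-4v_j)$ on the $j$th copy. This model has dimension at most $2k$ and diameter at most $8\varepsilon J^2\le R$.

Write $z=RN/D^2$ and $\Lambda=\log(2+z)$. We have $J\ge2\sqrt{R/\upsilon_0}$ and $R/\upsilon_0\ge\max\{1,\sqrt{z/\Lambda}\}$. Therefore
$$J^4\ge16\max\{1,z/\Lambda\}\ge\sqrt{2+z},$$
that is, $\log J\ge\Lambda/8$. If $v$ and $v'$ differ in one coordinate, Lemma 3 gives
$$\mathrm{KL}(M_{p_v},M_{p_{v'}})\le\frac{48N\varepsilon^2}{k^2}\le\frac{432}{128^2}\Lambda\le\frac{\log J}4.$$

Let $v$ be uniform. By Fano's inequality, applied conditionally on the other coordinates, any estimator of $v_j$ is wrong with probability at least $1/4$. Given $\hat f$, we estimate $v_j$ by minimising the Hellinger distance on the $j$th copy. There, two distinct candidates are at squared distance at least $(1-e^{-2})\varepsilon/k$. A wrong decision thus contributes at least $\varepsilon/(5k)$ to $h^2(p_v,\hat f)$. Summing over $j$ gives $\mathbb E\,h^2(p_v,\hat f)\ge\varepsilon/20$. ∎

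### 4.5. Proof of Proposition 5

Near an interior point $\theta_0$, the density $p_\theta$ is a smooth function of $\theta$ with values in $\mathbb L^1(\mu)$. The range of its derivative at $\theta_0$ has dimension $k$.

By a theorem of Lewis [Lew78], any $k$-dimensional subspace of $\mathbb L^1(\mu)$ has a basis $(\phi_j\nu)_{j\le k}$, where $\nu$ is a probability density, the $\phi_j$ are orthonormal in $\mathbb L^2(\nu)$, and $\sum_j\phi_j^2=k$ $\nu$-almost everywhere. For $a=\sqrt{k/(400N)}$ and $N$ large, the model therefore contains densities
$$g_v=p_{\theta_0}+a\langle v,\phi\rangle\nu+O(a^2)\quad\text{in }\mathbb L^1(\mu),\qquad v\in\{-1,1\}^k.$$
The implied constants depend on the model only.

Let $v^j$ be $v$ with its $j$th sign changed. The functions $r_i$ of Lemma 3 associated with $g_v$ do not depend on $j$. Bessel's inequality gives $\sum_j(\int r_i\phi_j\nu\,d\mu)^2\le4\alpha^2$. Hence, for $N$ large,
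$$\sum_{j=1}^k\mathrm{KL}(M_{g_v},M_{g_{v^j}})\le96Na^2+O(Na^4)\le k/2. \tag{15}$$

Let $v$ be uniform and $\bar v=\mathbb E[v\mid Z]$. If $m_j^\pm$ is the density of $Z$ given $v_j=\pm1$, then
$$\mathbb E\,\bar v_j^2=\int\frac{(m_j^+-m_j^-)^2}{2(m_j^++m_j^-)}\le2h^2(m_j^+,m_j^-)\le\frac{\mathrm{KL}(m_j^+,m_j^-)+\mathrm{KL}(m_j^-,m_j^+)}2.$$
By joint convexity and (15), $\mathbb E|\bar v|^2\le k/2$.

Let $v'$ be a conditionally independent copy of $v$ given $Z$. Let $X'$ have density $\nu$ and be independent of the rest, and set $W=\langle v-v',\phi(X')\rangle$. Then
$$\mathbb EW^2=2(k-\mathbb E|\bar v|^2)\ge k,\qquad\mathbb EW^4\le16\,\mathbb E\langle v,\phi(X')\rangle^4\le48k^2.$$
Hölder's inequality gives $\mathbb E|W|\ge\sqrt k/7$. Finally,
$$2\,\mathbb E\,d_1(g_v,\hat f)\ge\mathbb E\,d_1(g_v,g_{v'})\ge a\sqrt k/7-O(a^2).\qquad∎$$

### 4.6. Proof of Proposition 6

We combine the difficulty of learning parities privately [KLNRS11] with polynomial interpolation on the typical values of a sum. The latter idea goes back to [ABFR94], and is used for hardness of agnostic learning in [Dan16].

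Let $m$ be the smallest integer such that $2^m-1\ge200N$, and let $\mu$ be uniform on $\{0,1\}^m$. For a non-empty set $S\subset\{1,\dots,m\}$, put $x_S=\sum_{l\in S}x_l$ and $f_S(x)=1+(-1)^{x_S}$. Let
$$P_S(x)=\prod_j(x_S-j)^2,$$
where $j$ runs over the even integers of $[0,|S|]$ such that $|j-|S|/2|\le m^{3/4}$. The model $\mathcal M$ consists of the densities $p_S$ proportional to $\exp(-2\sqrt m\,P_S)$.

Write $\varepsilon=e^{-2\sqrt m}$. The set $\{P_S=0\}$ is contained in $\{f_S=2\}$, and its measure is at least $1/2-2\varepsilon$ by Hoeffding's inequality. Outside this set, $P_S\ge1$. The normalising constant of $p_S$ thus lies in $[1/2-2\varepsilon,1/2+\varepsilon]$, and for $N$ large,
$$h^2(f_S,p_S)\le1-\int\min\{f_S,p_S\}\,d\mu\le1-\frac{1-4\varepsilon}{1+2\varepsilon}\le6\varepsilon\le e^{-\sqrt{\log N}}.$$

Each $P_S$ has degree at most $4m^{3/4}$ and is bounded by $m^{4m^{3/4}}$. The dimension and the diameter of $\mathcal M$ are therefore at most $\exp(Cm^{3/4}\log m)$. This is at most $\exp((\log N)^{4/5})$ for $N$ large.

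The functions $f_S-1$ are orthonormal. By Lemma 3 and Bessel's inequality, $\sum_S\mathrm{KL}(M_1,M_{f_S})\le12N$. Hence two distinct sets $S,S'$ have divergence at most $1/8$. By Pinsker's inequality, the total variation distance between $M_{f_S}$ and $M_{f_{S'}}$ is at most $1/2$. Since $h^2(f_S,f_{S'})=1/2$, Le Cam's two-point bound ends the proof. ∎

### 4.7. Proof of Proposition 7

We use the classical smoothing property of the Radon transform. Let $r:\mathbb R^2\to[-2\alpha,2\alpha]$ be measurable, and let $\varphi$ be the standard Gaussian density. Define
$$H(x,y)=\varphi(x)\,\mathbb E[r(x,y+\sigma\xi')]\,\mathbf 1_{\{|y|\le|x|+2\}},\qquad F(s,t)=\int H(x,sx+t)\,dx.$$
Then $H$ is integrable, $\|H\|_2^2\le C\alpha^2$, and $F(s,t)=\int rp_{s,t}$ on $[0,1]\times[0,2]$. The Fourier transform of $F(s,\cdot)$ at $w$ is $\hat H(-sw,w)$. By Plancherel's theorem and the change of variable $u=-sw$,
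$$\iint_{\mathbb R^2}|F(s,t+\sigma)-F(s,t)|^2\,dt\,ds=\frac1{2\pi}\iint_{\mathbb R^2}\frac{|e^{i\sigma w}-1|^2}{|w|}\,|\hat H(u,w)|^2\,du\,dw\le C\sigma\alpha^2. \tag{16}$$

Consider a non-interactive mechanism and condition on its public seed. Let $\nu_i$ be the distribution of the $i$th message for some fixed input. For the input $x$, this message has a density $q_i(\cdot,x)\in[e^{-\alpha},e^\alpha]$ with respect to $\nu_i$. Using independence and bounding each divergence by the $\chi^2$ divergence, we get
$$\mathrm{KL}(M_f,M_g)\le3\sum_{i=1}^n\int\Big(\int(q_i(y,\cdot)-1)(g-f)\,d\mu\Big)^2d\nu_i(y).$$
Neither $q_i$ nor $\nu_i$ depends on $(f,g)$. We take $f=p_{s,t}$ and $g=p_{s,t+\sigma}$, and integrate over $(s,t)\in[0,1]^2$ and over the seed. By (16), some such pair satisfies $\mathrm{KL}(M_f,M_g)\le CN\sigma$. This is at most $1/2$ when $N\le c\sqrt R$. Since $h^2(f,g)=1-e^{-1/8}$, the two-point bound applies. ∎

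### 4.8. Proof of Proposition 8

Write $f=f_{\theta^\star}$ and $t^\star=\langle\theta^\star,T(x)\rangle$. The map
$$B(x,t)=\int_{t^\star}^t(\Phi(x,s)-f(x))\,ds$$
is non-negative and satisfies (9). By (11), $\beta\le2\rho$.

Fix $x$ with $\Delta(x)>0$ and omit it from the notation. If $t\ge t^\star$, then $B(t)\ge b\,(\Phi(t-b)-f)$. Indeed, this follows from monotonicity when $t-b\ge t^\star$, and the right-hand side is non-positive otherwise. Likewise, $B(t)\ge b\,(f-\Phi(t+b))$ if $t\le t^\star$. In both cases,
$$|\Phi(t)-f|\le\min\{B(t)/b,\,|\Phi(t)-f|\}+\Phi(t+b)-\Phi(t-b).$$
Where $\Delta=0$, we have $f_\theta=f$ for all $\theta\in\Theta$. Thus $d_1(f,f_\theta)\le G(\theta)+\omega(\rho)$. Lemma 2 and the convexity of $d_1$ give the result. ∎
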